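# THE COST OF AVOIDING THE ZERO SOLUTION IN NONSMOOTH CONVEX REGRESSION WITH CARDINALITY PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(x)+\lambda\|x\|_0$ over $[0,\Gamma]^n$, where $f$ is convex with Lipschitz constant $L_f$. For $\nu<\bar\nu:=\lambda/L_f<\Gamma$, the smoothing proximal gradient (SPG) algorithm of Bian and Chen converges to a $\nu$-strong local minimizer. The zero vector is always such a point. We determine the worst-case cost of finding any other one when zero is not a global minimizer. Algorithms may be randomized, and one oracle call minimizes exactly the sum of $f$ and any level bounded convex function. If $L_f$ refers to the Euclidean norm, the optimal number of calls is $\exp\big(\Theta(\frac{\nu}{\bar\nu}\min\{n,\Gamma^2/\bar\nu^2\})\big)$, up to factors polynomial in $n$. If $L_f$ refers to the $\ell_1$ norm and the ratios $\bar\nu/\nu$ and $\Gamma/\nu$ are fixed, it is $B^n$ up to such factors, with an explicit $B\in(1,2)$. We also construct random losses on which the SPG algorithm, with Moreau smoothing and fixed parameters, ends at zero with high probability after every initialization of subexponential cost. Finally, for an explicitly given $\ell_1$ loss, the task is NP-hard under the $\ell_1$ Lipschitz condition for all fixed rational ratios with $\Gamma>8\bar\nu$.

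**Key words.** nonsmooth convex regression; cardinality penalty; strong local minimizer; oracle complexity; lower bound.

**AMS subject classifications.** 90C60, 90C26, 68Q17, 65K05

## 1. Introduction.

Let $\mathcal A(x)=\{i:x_i\ne0\}$ be the support of $x\in\mathbb R^n$, and let $\|x\|_0=|\mathcal A(x)|$. A basic model in sparse regression is

$$\min_{x\in\mathcal X}\ f(x)+\lambda\|x\|_0,\qquad \mathcal X=[0,\Gamma]^n, \tag{1.1}$$

where $\lambda>0$ and $f:\mathbb R^n\to[0,\infty)$ is convex with Lipschitz constant $L_f$. A point is a local minimizer of (1.1) exactly when it minimizes $f$ among the feasible points that vanish outside its support. Local minimizers are therefore plentiful and easy to compute.

Bian and Chen [4] singled out the *$\nu$-strong local minimizers*, whose nonzero entries are all at least $\nu$. For $\nu<\bar\nu:=\lambda/L_f\le\Gamma$, they proved that these points include all global minimizers and coincide with the lifted stationary points [17] of the capped-$\ell_1$ relaxation

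$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\sum_{i=1}^n\min\{1,|x_i|/\nu\}. \tag{1.2}$$

They also proved that their SPG algorithm converges to such a point from every start.

As they point out after [4, Theorem 3.8], the zero vector satisfies this conclusion for every loss. They ask how to choose a start that leads to a global minimizer or an oracle solution. In [4, Example 4.1] they also observe that a larger $\nu$ excludes more local minimizers. These remarks suggest the smallest possible strengthening of their guarantee. *If zero is not a global minimizer, can one find some nonzero $\nu$-strong local minimizer, however poor its objective value? How does the cost depend on $\nu$?*

The hardness results known to us do not answer these questions. Computing global or nearly global solutions of sparse regression is hard [16, 6, 7, 12]. Recently, Lin, Mirrokni and Woodruff [15] established a conditional barrier, in terms of the condition number, for approximations with enlarged support. Zhang, Wainwright and Jordan [21] showed that randomly initialized local descent can reach local minimizers with poor prediction error. All these results concern the quality of the output, on which we impose no requirement. Hardness results for local solutions, such as [1, 14], concern other nonconvex classes. In the positive direction, Fan, Xue and Zou [9] reach an oracle solution under statistical conditions, starting from a good initial estimator.

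**Focus and contributions.** We assume $\nu<\bar\nu<\Gamma$ and count calls to an oracle that solves convex problems $\min(f+h)$ exactly, with $h$ chosen by the algorithm.

First, for losses that are Lipschitz in the Euclidean norm, we prove upper and lower bounds that are both exponential in

$$\frac{\nu}{\bar\nu}\min\Big\{n,\frac{\Gamma^2}{\bar\nu^2}\Big\}$$

(Theorem 3.4). Consequently, a number of calls polynomial in $n$ suffices for all such losses if and only if

$$\nu=O(\log n)\cdot\max\Big\{\frac{\bar\nu}{n},\frac{\bar\nu^3}{\Gamma^2}\Big\}. \tag{1.3}$$

For fixed $\bar\nu/\nu$ and $\Gamma=\bar\nu\sqrt n$, we deduce that no initialization of subexponential cost keeps the SPG algorithm, with Moreau smoothing and fixed parameters, away from zero on all these losses (Theorem 3.5).

Second, for losses that are Lipschitz in the $\ell_1$ norm and fixed ratios $\bar\nu/\nu$ and $\Gamma/\nu$, we find the exact base of the exponential (Theorem 4.2). Under this Lipschitz condition and $\Gamma>8\bar\nu$, we also prove NP-hardness for the $\ell_1$ loss (Theorem 4.3).

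The work closest in method is that of Esmer, Kulik, Marx, Neuen and Sharma [8], which builds on [11] and gives tight oracle bounds for approximating monotone subset minimization. The sampling argument behind Theorem 4.2 is theirs, and planting a random set is a standard device. The new step is to build convex losses that hide every nonzero strong local minimizer from arbitrary convex queries. Our algorithms combine forward selection and backward elimination, in the tradition of [19, 20, 5].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_2$. For $T\subseteq[n]$, $\mathbf 1_T$ is the indicator vector of $T$, and $x_T$ is obtained from $x$ by setting the entries outside $T$ to zero. We put $\mathcal X_T=\{x\in\mathcal X:\mathcal A(x)\subseteq T\}$ and $g(T)=\min_{x\in\mathcal X_T}f(x)$.

## 2. An oracle model for (1.1).

This section defines the task and proves one lemma for the upper bounds and one for the lower bounds. Let $p\in\{1,2\}$.

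**Assumption 1.** *$f:\mathbb R^n\to[0,\infty)$ is convex, and $|f(x)-f(y)|\le L_f\|x-y\|_p$ for all $x,y$.*

**Assumption 2.** *$0<\nu<\bar\nu<\Gamma$, where $\bar\nu=\lambda/L_f$.*

**Assumption 3.** *The zero vector is not a global minimizer of (1.1).*

If $\Gamma\le\bar\nu$, then Assumptions 1 and 3 are incompatible, so the last inequality in Assumption 2 loses nothing.

The case $p=2$ is the setting of [4]. The weaker condition with $p=1$ says that $|\xi_i|\le L_f$ for every subgradient $\xi$ of $f$. This is all that [4, Section 2] needs to identify the $\nu$-strong local minimizers of (1.1) with the lifted stationary points of (1.2).

Set

$$\beta=\bar\nu/\nu,\qquad u=\Gamma/\nu,\qquad D=\min\{n,u^2/\beta^2\}.$$

After replacing $f(x)$ by $f(\nu x)/(L_f\nu)$, we assume from now on that

$$\nu=L_f=1,\qquad \lambda=\beta,\qquad \mathcal X=[0,u]^n,\qquad 1<\beta<u. \tag{2.1}$$

### 2.1. Solutions and the convex oracle.

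**Definition 2.1.** *For $\epsilon\ge0$, a point $x\in\mathcal X$ is an $\epsilon$-solution if*

$$x\ne0,\qquad x_i\ge1\ \ \forall i\in\mathcal A(x),\qquad f(x)\le g(\mathcal A(x))+\epsilon.$$

*A $0$-solution, that is, a nonzero $\nu$-strong local minimizer, is called a solution.*

A query to the *convex oracle* is a proper, closed, level bounded convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. An admissible answer is a triple $(x,f(x),\xi)$ with

$$\xi\in\partial f(x),\qquad -\xi\in\partial h(x).$$

Such a triple exists, and $x$ minimizes $f+h$. The indicator function of a point gives the usual first order oracle, and that of $\mathcal X_T$ gives the restricted fit on $T$. A proximal step, or a complete weighted $\ell_1$ problem on $\mathcal X$, also costs one call.

Let $Q_p(n,\beta,u)$ be the least $Q$ for which some randomized algorithm, making at most $Q$ calls, returns a solution with probability at least $1/2$. This must hold for every loss satisfying Assumptions 1 and 3 and every admissible choice of answers. Computation between calls is free.

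### 2.2. Backward elimination.

We call $T\subseteq[n]$ *profitable* if

$$g(T)+|T|<f(0). \tag{2.2}$$

The price of a variable in (2.2) is $1$, whereas in (1.1) it is $\beta$. Both of our algorithms exploit this difference.

**Lemma 2.2.** *Under Assumption 1, a solution can be found from a profitable set $T$ with at most $|T|$ calls.*

*Proof.* The empty set is not profitable. Compute a minimizer $x$ of $f$ on $\mathcal X_T$. If $x_i\ge1$ for all $i\in T$, then $x$ is a solution. Otherwise choose $i\in T$ with $x_i<1$. Setting $x_i$ to zero shows that $g(T\setminus\{i\})\le g(T)+1$. Hence $T\setminus\{i\}$ is profitable, and we repeat. ∎

### 2.3. Hiding solutions by removing affine pieces.

Let $\{\ell_T:T\subseteq[n]\}$ be a family of affine functions. For a collection $\mathcal R$ of subsets of $[n]$, define

$$f_0=\max\big\{0,\max_T\ell_T\big\},\qquad f_{\mathcal R}=\max\big\{0,\max_{T\notin\mathcal R}\ell_T\big\}.$$

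We call the family *$\epsilon$-separated* if, for each nonempty $S\subseteq[n]$, there is $z^S\in\mathcal X_S$ such that

$$\ell_S(x)>f_0(z^S)+\epsilon\quad\text{for all }x\in\mathcal X_S\text{ with }x\ge\mathbf 1_S. \tag{2.3}$$

**Lemma 2.3.** *Suppose that the family is $\epsilon$-separated and its gradients span a space of dimension at most $m$. Let $\mathcal R$ be random, with $\mathbb P(T\in\mathcal R)\le q$ for every $T$. Then admissible answers can be fixed so that, for every randomized algorithm making at most $Q$ calls:*

(i) *its runs on $f_{\mathcal R}$ and $f_0$ coincide, except with probability at most $(m+1)Qq$;*

(ii) *it returns an $\epsilon$-solution for $f_{\mathcal R}$ with probability at most $((m+1)Q+1)q$.*

*Proof.* Fix an answer to each query for $f_0$. For $f_{\mathcal R}$, give the same answer whenever it is admissible, and any admissible answer otherwise.

Let $(x,f_0(x),\xi)$ be an answer for $f_0$. By Carathéodory's theorem, $\xi$ is a convex combination of the gradients of at most $m+1$ pieces active at $x$, where the zero function counts as a piece. If none of these pieces is removed, then

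$$f_0(x)+\langle\xi,y-x\rangle\le f_{\mathcal R}(y)\le f_0(y),\qquad\forall y\in\mathbb R^n.$$

Thus $f_{\mathcal R}(x)=f_0(x)$ and $\xi\in\partial f_{\mathcal R}(x)$, so the answer is admissible for $f_{\mathcal R}$.

Now fix the random choices of the algorithm. Its run on $f_0$ determines at most $(m+1)Q$ sets, independently of $\mathcal R$. The two runs coincide unless one of these sets belongs to $\mathcal R$. A union bound proves (i).

Let $x$ be the output of the run on $f_0$, and let $S=\mathcal A(x)$. Suppose that $x\in\mathcal X\setminus\{0\}$, $x\ge\mathbf 1_S$ and $S\notin\mathcal R$. Then (2.3) gives

$$f_{\mathcal R}(x)\ge\ell_S(x)>f_0(z^S)+\epsilon\ge f_{\mathcal R}(z^S)+\epsilon.$$

Hence $x$ can be an $\epsilon$-solution for $f_{\mathcal R}$ only if $S\in\mathcal R$. This event has probability at most $q$, which proves (ii). ∎

## 3. Complexity under the Euclidean Lipschitz condition.

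In this section $p=2$. The first subsection gives an algorithm, the second gives a lower bound with an exponent of the same order, and the third applies the lower bound to the SPG algorithm.

### 3.1. Random forward selection algorithm.

---

**Algorithm 3.1** Random forward selection (one run)

**Input:** Set $T=\emptyset$ and $N=\min\{n,\lfloor\beta D\rfloor\}$.

**Step 1.** Query the indicator function of $\mathcal X_T$ and obtain $(x,g(T),\xi)$.

**Step 2.** If $T$ is profitable, return $T$. Otherwise, if $|T|=N$, report failure.

**Step 3.** If $D=n$, draw $i\notin T$ uniformly. If $D<n$, draw $i\notin T$ with probability proportional to $\xi_i^2$, and report failure if all these numbers vanish. Add $i$ to $T$ and go to Step 1.

---

The first call provides $f(0)$, which is needed in Step 2.

**Proposition 3.1.** *Under Assumptions 1–3 with $p=2$, Algorithm 3.1 returns a profitable set with probability at least $e^{-14D/\beta}$.*

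*Proof.* Let $x^\star$ be a global minimizer of (1.1), and put $P=\mathcal A(x^\star)$ and $s=|P|$. Then $s\ge1$ and

$$\beta s<f(0)-f(x^\star)\le u\sqrt s,$$

so $s\le D$.

Suppose that the current set $T$ is not profitable, that $r=|P\setminus T|\ge1$, and that

$$|T|\le\beta(s-r)+\beta/2. \tag{3.1}$$

We claim that the next draw belongs to $P$ with probability at least $r/(4D)$. This is clear if $D=n$. Otherwise $D=u^2/\beta^2$. Since $x^\star_T\in\mathcal X_T$, the optimality condition in Step 1 gives $\langle\xi,x_T^\star-x\rangle\ge0$. Therefore

$$f(x^\star)\ge g(T)+\langle\xi,x^\star_{P\setminus T}\rangle\ge f(0)-|T|-u\sqrt r\,\|\xi_{P\setminus T}\|.$$

With (3.1), this yields $u\sqrt r\,\|\xi_{P\setminus T}\|>\beta s-|T|\ge\beta r/2$. Thus $\|\xi_{P\setminus T}\|^2>r/(4D)$, and the claim follows from $\|\xi\|\le1$.

Put $J=\lceil\beta/2\rceil$, so that $J-1<\beta/2\le J\le\beta$. Divide the run into stages $r=s,s-1,\dots,1$. Stage $r$ begins when $|P\setminus T|$ first equals $r$. It *succeeds* if, within $J$ draws, the run returns a profitable set or draws an index of $P$.

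If all earlier stages succeeded and the run has not ended, stage $r$ begins with $|T|\le J(s-r)$. Then (3.1) holds before each of its first $J$ draws. The limit $N$ prevents none of these draws, since $Js\le\lfloor\beta D\rfloor$ and $T\neq[n]$. By the claim, the stage succeeds with conditional probability at least $1-e^{-r\tau}$, where $\tau=\beta/(8D)$.

If no stage fails, the run either ends early with a profitable set or reaches $T\supseteq P$ with $|T|\le\beta s$, which is profitable. Finally,

$$-\sum_{r=1}^\infty\log(1-e^{-r\tau})=\sum_{j=1}^\infty\frac{1}{j(e^{j\tau}-1)}\le\frac{\pi^2}{6\tau}<\frac{14D}{\beta}.\qquad ∎$$

### 3.2. A lower bound of the same exponential order.

We need a loss that decreases substantially on every large support, although each restricted fit has an entry below $1$. Separable losses with these properties have large Euclidean gradients. We instead assign a single small entry to each support, and use a matching to keep the gradients bounded.

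Let $d$ be the largest even integer not exceeding $D/4096$, and put

$$s=\Big\lfloor\frac d{64\beta}\Big\rfloor,\qquad M=64\beta\sqrt d,\qquad\delta=\frac1{512\beta n}.$$

Assume for now that $s\ge1$. Then $d\le n$, $M\le u$ and $\delta M\le1/(8\sqrt d)$.

For $j>d/2$, each $j$-subset of $[d]$ contains $j$ subsets of size $j-1$, and each of the latter lies in $d-j+1\le j$ subsets of size $j$. By Hall's theorem, we can choose $\pi(S)\in S$ so that

$$S\mapsto S\setminus\{\pi(S)\}\quad\text{is injective on }\{S\subseteq[d]:|S|>d/2\}. \tag{3.2}$$

For the other nonempty sets $S\subseteq[d]$, choose $\pi(S)\in S$ arbitrarily.

For $T\subseteq[d]$, let $v(T)=\frac18\max\{|T|-d/2,0\}$. Define $w^T\in\mathbb R^n$ to be zero outside $[d]\setminus T$, and for $i\in[d]\setminus T$ set

$$w_i^T=\begin{cases}\dfrac1{4\sqrt d}+\dfrac12&\text{if }|T|\ge d/2\text{ and }\pi(T\cup\{i\})=i,\\[2mm]\dfrac1{4\sqrt d}&\text{otherwise.}\end{cases}$$

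By (3.2), the first case occurs for at most one $i$, so $\|w^T\|\le3/4$. Define

$$\ell_T(x)=d-v(T)-\langle w^T,x\rangle+\delta x_{\pi(T)}+\delta\sum_{i>d}x_i, \tag{3.3}$$

where the term $\delta x_{\pi(T)}$ is omitted for $T=\emptyset$. For general $T\subseteq[n]$, put $\ell_T=\ell_{T\cap[d]}$. The gradients have norm at most $3/4+\delta\sqrt n\le1$ and span a space of dimension at most $d+1$.

**Lemma 3.2.** *The family (3.3) is $(\delta/4)$-separated.*

*Proof.* Let $S\subseteq[n]$ be nonempty and put $S'=S\cap[d]$. If $x\in\mathcal X_S$ and $x\ge\mathbf 1_S$, then $\langle w^{S'},x\rangle=0$ and

$$\ell_S(x)\ge d-v(S')+\delta. \tag{3.4}$$

If $|S'|\le d/2$, then $v(S')=0$. Since $f_0(0)=d$, we may take $z^S=0$.

Otherwise, let $j=\pi(S')$, $W=S'\setminus\{j\}$ and $z=M\mathbf 1_W+\frac12\mathbf 1_{\{j\}}\in\mathcal X_S$. We claim that

$$v(T)-v(S')+\langle w^T,z\rangle\ge\frac1{8\sqrt d},\qquad\forall\,T\subseteq[d],\ T\ne S'. \tag{3.5}$$

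Case 1. If $r=|W\setminus T|\ge1$, then $|T|\ge|S'|-r-1$. The left side of (3.5) is at least $-(r+1)/8+16\beta r\ge1$.

Case 2. If $T=W$, then $w_j^T\ge1/2$. The left side is at least $-1/8+1/4$.

Case 3. If $T\supsetneq W$ and $j\notin T$, then $v(T)\ge v(S')$ and $w_j^Tz_j\ge1/(8\sqrt d)$.

Case 4. If $T\supsetneq S'$, then $v(T)-v(S')\ge1/8$.

This proves (3.5). Since $\delta M\le1/(8\sqrt d)$, we get $\ell_T(z)\le d-v(S')$ for all $T\subseteq[d]$ other than $S'$. Hence

$$f_0(z)=\ell_{S'}(z)=d-v(S')+\delta/2.$$

Comparison with (3.4) gives (2.3) with $z^S=z$. ∎

Now let $P$ be a uniformly random $s$-subset of $[d]$, and remove the pieces indexed by

$$\mathcal R=\{T\subseteq[n]:\ |T\cap[d]|\le3d/4,\ \ |P\setminus T|\le s/8\}. \tag{3.6}$$

**Lemma 3.3.** *For every $P$, the loss $f_{\mathcal R}$ satisfies Assumptions 1 and 3 with $p=2$. For every $T$, we have $\mathbb P(T\in\mathcal R)\le e^{-s/32}$.*

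*Proof.* Assumption 1 follows from the gradient bound. Since $\emptyset\notin\mathcal R$, we have $f_{\mathcal R}(0)=d$.

Put $x^\star=M\mathbf 1_P$, and let $T\subseteq[d]$ with $T\notin\mathcal R$. Either $v(T)>d/32\ge2\beta s$, or $\langle w^T,x^\star\rangle>16\beta\cdot s/8=2\beta s$. In both cases,

$$\ell_T(x^\star)<d-2\beta s+\delta M<d-\beta s.$$

Since also $d-\beta s>0$, we obtain $f_{\mathcal R}(x^\star)+\beta s<f_{\mathcal R}(0)$.

If $|T\cap[d]|\le3d/4$, then $|P\setminus T|$ is hypergeometric with mean at least $s/4$. By Hoeffding's inequality for sampling without replacement [13], it falls below its mean by $\tau s$ or more with probability at most $e^{-2\tau^2s}$. Take $\tau=1/8$. ∎

**Theorem 3.4.** *For all $n\ge1$ and $1<\beta<u$, with $c=2^{-23}$,*

$$\frac{e^{cD/\beta}}{3D}-1\ \le\ Q_2(n,\beta,u)\ \le\ 5\min\{n,\beta D\}\,e^{14D/\beta}.$$

*The lower bound remains valid if $\epsilon$-solutions with $\epsilon=1/(2048\beta n)$ are accepted.*

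*Proof.* Run Algorithm 3.1 independently $\lceil e^{14D/\beta}\rceil$ times, and apply Lemma 2.2 to the first profitable set. By Proposition 3.1, the failure probability is at most $1/e$. The number of calls is at most

$$(e^{14D/\beta}+1)(N+1)+N\le5Ne^{14D/\beta}.$$

For the lower bound, note that $s>2^{-18}D/\beta-2$. If $s=0$, the asserted bound is negative. If $s\ge1$, Lemmas 2.3, 3.2 and 3.3 show that a successful algorithm with $Q$ calls satisfies

$$(d+2)Q+1\ge\tfrac12e^{s/32}\ge\tfrac13e^{cD/\beta}.$$

Since $d+2\le D$, the result follows. ∎

**Remark 3.1.** *Since $D\le n$, the theorem shows that $Q_2$ is polynomially bounded in $n$ exactly when $D/\beta=O(\log n)$, which is (1.3). The lower bound also applies to every more demanding target, such as a nonzero local minimizer of (1.2). The upper bound gives a nonzero strong local minimizer, but does not assert that its objective value is smaller than that of zero.*

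### 3.3. Initial points of the SPG algorithm.

Theorem 3.4 does not by itself exclude a cheap good starting point, because the SPG algorithm makes infinitely many further calls. We show that on the losses above its fate is decided after polynomially many.

We use the Moreau envelope

$$\tilde f(x,\mu)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$

It is a smoothing function in the sense of [4, Definition 3.1], with $\kappa=1/2$ and $L=1$. It satisfies $f-\mu/2\le\tilde f\le f$ and $\|\nabla\tilde f\|\le1$, and one call gives its value and gradient.

Let $S_k=\{i:x_i^k\ge1\}$, and let $\Pi_{\mathcal X}$ be the projection onto $\mathcal X$. Under (2.1), the SPG step is

$$x^{k+1}=\Pi_{\mathcal X}\big(x^k-t_k\nabla\tilde f(x^k,\mu_k)-t_k\beta\mathbf 1_{[n]\setminus S_k}\big),\qquad t_k=\mu_k/\gamma_k. \tag{3.7}$$

For fixed algorithmic parameters, including $\mu_0>0$ and $\sigma\in(1/2,1)$, we use the following facts from [4, Lemma 3.2, (3.13), Lemma 3.5(ii) and (3.22)].

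- The numbers $\gamma_k$ stay in a fixed compact subset of $(0,\infty)$, and each iteration evaluates $\tilde f$ a bounded number of times.
- We have $\mu_0(k+1)^{-\sigma}\le\mu_k\le\mu_0$ and $\sum_k\mu_k^2=O(1+\mathcal F(x^0))$.
- With $H_k(x)=\tilde f(x,\mu_k)+\beta\sum_{i\notin S_k}x_i$, every $z\in\mathcal X$ satisfies

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2t_k\big(H_k(x^{k+1})-H_k(z)\big). \tag{3.8}$$

**Theorem 3.5.** *Fix $\beta>1$ and the parameters of the SPG algorithm, and let $u=\beta\sqrt n$. There is $c'>0$ such that the following holds for all large $n$. Let the loss be $f_{\mathcal R}$ from (3.3) and (3.6), with the oracle of Lemma 2.3. Let $x^0\in\mathcal X$ be chosen by any randomized rule making at most $e^{c'n}$ calls. Then, with probability at least $1-e^{-c'n}$, the SPG algorithm with Moreau smoothing satisfies $x^k=0$ for all large $k$, although zero is not a global minimizer.*

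*Proof.* For any loss satisfying Assumption 1 with $p=2$, (3.7) gives

$$x_i^{k+1}\le\max\{0,\,x_i^k-(\beta-1)t_k\},\qquad\forall i\notin S_k.$$

Hence $S_{k+1}\subseteq S_k$. Since $\sum_kt_k=\infty$, the iterates eventually equal zero once some $S_k$ is empty.

Consider first the loss $f_0$, and let $\epsilon=\delta/4$. Suppose that $S_{k+1}=S_k=S\ne\emptyset$. The Lipschitz condition and Lemma 3.2 give

$$f_0(x^{k+1})+\beta\sum_{i\notin S}x_i^{k+1}\ge f_0(x_S^{k+1})>f_0(z^S)+\epsilon.$$

Thus (3.8) implies

$$\|x^{k+1}-z^S\|^2\le\|x^k-z^S\|^2-2\epsilon t_k+t_k\mu_k.$$

Suppose that $S_K\ne\emptyset$. At most $n$ of the first $K$ iterations change $S_k$, and the others form at most $n$ consecutive blocks on which $S_k$ is constant. The squared diameter of $\mathcal X$ is $nu^2$. Summing over the blocks, we obtain

$$2\epsilon\sum_{k<K}t_k\le n^2u^2+\sum_kt_k\mu_k+2\epsilon n\sup_kt_k=O(n^3),$$

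where we used $\mathcal F(x^0)=O(n)$. Since $\sum_{k<K}t_k=\Omega(K^{1-\sigma})$, it follows that $K^{1-\sigma}=O(n^4)$.

Therefore there is $K_n$, polynomial in $n$, such that $S_{K_n}=\emptyset$ on $f_0$ for every $x^0\in\mathcal X$. Regard the initialization and the first $K_n$ iterations as one algorithm. Here $D=n$. By Lemmas 2.3(i) and 3.3, the same run occurs on $f_{\mathcal R}$ except with probability

$$O\big(n(e^{c'n}+K_n)e^{-cn/\beta}\big).$$

For $c'=c/(3\beta)$ and large $n$, this is at most $e^{-c'n}$. The first paragraph of the proof, applied to $f_{\mathcal R}$, gives the conclusion. ∎

## 4. Complexity under the $\ell_1$ Lipschitz condition.

In this section $p=1$. We first determine the exact exponential rate in the oracle model, and then treat losses given by explicit data.

### 4.1. The exact exponential rate.

Define

$$\omega(t)=1+\frac{(1-t)(t^{\beta-1}-t^{u-1})}{1-t^u},\qquad B=B(\beta,u)=\max_{0<t<1}\omega(t). \tag{4.1}$$

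We have $1<\omega<2$ on $(0,1)$, and $\omega$ tends to $1$ at both ends. Thus the maximum is attained at some $t_*\in(0,1)$.

For $P,T\subseteq[n]$, put

$$\Delta(P,T)=|T|+u|P\setminus T|-\beta|P|.$$

Then $t^{\Delta(P,T)}$ is a product of $n$ entries of the matrix

$$G(t)=\begin{pmatrix}1&t\\t^{u-\beta}&t^{1-\beta}\end{pmatrix},$$

one for each index $i$. The rows correspond to $i\notin P$ and $i\in P$, and the columns to $i\notin T$ and $i\in T$.

**Lemma 4.1.** *For $t\in(0,1)$, let $\zeta$ and $\eta$ be the probability vectors proportional to*

$$\big(1-t^{u-1},\ (1-t)t^{\beta-1}\big)\quad\text{and}\quad\big(t^{1-\beta}-t,\ 1-t^{u-\beta}\big),$$

*respectively. Then all entries of $\zeta^{\top}G(t)$ and $G(t)\eta$ equal $1/\omega(t)$.*

*Proof.* Before normalization, both entries of the first product equal $1-t^u$, and the entries of the first vector sum to $(1-t^u)\omega(t)$. Before normalization, both entries of the second product equal $t^{1-\beta}(1-t^u)$. After normalization, their common value is therefore $\zeta^\top G(t)\eta=1/\omega(t)$. ∎

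**Theorem 4.2.** *For all $n\ge1$ and $1<\beta<u$,*

$$\frac{t_*B^n}{2(n+1)}-1\ \le\ Q_1(n,\beta,u)\ \le\ 3(n+1)^5B^n.$$

*The lower bound remains valid if $\epsilon$-solutions with $\epsilon=1/(32un^2)$ are accepted.*

*Proof. Lower bound.* Put $a=1-1/(4n)$ and $\delta=1/(4un)$, and define

$$\ell_T(x)=\sum_{i\notin T}(a-x_i)+\delta\sum_{i\in T}(x_i-a).$$

All partial derivatives lie in $[-1,1]$, and $f_0(x)=\sum_i\max\{a-x_i,\delta(x_i-a)\}$. For $z^S=a\mathbf 1_S$, we have $f_0(z^S)=a(n-|S|)$. For $x$ as in (2.3), we have $\ell_S(x)\ge a(n-|S|)+\delta/(4n)$. Hence the family is $\epsilon$-separated.

Take $t=t_*$, and let $P$ contain each index independently with probability $\zeta_2$. Put

$$\mathcal R=\{T:\Delta(P,T)<1\}.$$

By Lemma 4.1, $\mathbb E\,t_*^{\Delta(P,T)}=B^{-n}$ for every $T$. Markov's inequality gives

$$\mathbb P(T\in\mathcal R)\le q:=B^{-n}/t_*.$$

With probability at least $1-2q$, neither $\emptyset$ nor $[n]$ belongs to $\mathcal R$. In that case $f_{\mathcal R}(0)=an$ and $an-\beta|P|\ge3/4$. Moreover, every $T\notin\mathcal R$ satisfies

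$$\ell_T(u\mathbf 1_P)\le an-|T|-u|P\setminus T|+\tfrac12\le an-\beta|P|-\tfrac12.$$

Thus $f_{\mathcal R}(u\mathbf 1_P)+\beta|P|<f_{\mathcal R}(0)$, and Assumption 3 holds. By Lemma 2.3, a successful algorithm with $Q$ calls satisfies

$$\tfrac12(1-2q)\le((n+1)Q+1)q,$$

which gives the lower bound.

*Upper bound.* Let $x^\star$ be a global minimizer and put $P=\mathcal A(x^\star)\ne\emptyset$. Since $g(T)\le f(x^\star)+u|P\setminus T|$, every $T$ with $\Delta(P,T)\le0$ is profitable.

A *trial* draws a size uniformly from $\{0,\dots,n\}$, and then a set $T$ uniformly among the sets of that size. It tests (2.2) for every set that differs from $T$ in at most two indices. This takes at most $(n+1)^2$ calls. We show that a trial finds a profitable set with probability at least

$$\frac{B^{-n}}{2(n+1)^3}. \tag{4.2}$$

Call $(|T\setminus P|,|P\setminus T|)$ the *type* of $T$. It determines $\Delta=\Delta(P,T)$. For $t\in(0,1)$, let $\mathbb P_t$ be the law under which $T$ contains each index independently with probability $\eta_2$. By Lemma 4.1,

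$$\hat{\mathbb P}_t(T)=\omega(t)^n\,t^{\Delta(P,T)}\,\mathbb P_t(T)$$

is a product probability measure. Under it, the two entries of the type are independent binomial variables, with success probabilities $\omega(t)t\eta_2$ and $\omega(t)t^{u-\beta}\eta_1$. Both probabilities are continuous in $t$ and tend to zero as $t\downarrow0$.

A *mode* at $t$ is a type of largest $\hat{\mathbb P}_t$-probability. There are at most $(n+1)^2$ types, so each mode satisfies

$$\mathbb P_t(T\text{ has this type})\ge t^{-\Delta}B^{-n}(n+1)^{-2}. \tag{4.3}$$

A binomial law has one mode or two adjacent ones. Hence two modes at the same $t$ differ by at most one in each entry.

Let $I_-$ and $I_+$ be the sets of $t$ that have a mode with $\Delta\le0$ and with $\Delta\ge0$, respectively. They are closed in $(0,1)$ and cover it. For small $t$ the mode is $(0,0)$, for which $\Delta=(1-\beta)|P|<0$. Thus $I_-\ne\emptyset$.

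Case 1. If $I_+\ne\emptyset$, connectedness gives some $t\in I_-\cap I_+$. Choose a mode at $t$ with $\Delta\ge0$, so that $t^{-\Delta}\ge1$. Every set of this type is within two changes of a set with $\Delta\le0$.

Case 2. If $I_+=\emptyset$, choose $t$ with $t^{\beta n}\ge1/2$ and any mode at $t$. It has $-\beta n\le\Delta<0$, so $t^{-\Delta}\ge1/2$.

In both cases, the trial succeeds if it draws a set of the chosen type. The trial draws each set $T$ with probability

$$\frac1{(n+1)\binom n{|T|}}\ge\frac{\mathbb P_t(T)}{n+1}.$$

Together with (4.3), this proves (4.2). We evaluate $f(0)$, perform $\lceil2(n+1)^3B^n\rceil$ independent trials, and apply Lemma 2.2. This uses at most $3(n+1)^5B^n$ calls and fails with probability at most $1/e$. ∎

**Example 4.1.** *If $\nu=\bar\nu/2$ and $\Gamma=2\bar\nu$, then $\omega(t)=1+t(1-t)/(1+t^2)$ and $B=(1+\sqrt2)/2$. Thus about $1.207^n$ convex problems must be solved in the worst case, even though the box has side $4\nu$.*

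**Remark 4.1.** *The condition $\Delta(P,T)\le0$ is the one used in [8] to turn a polynomial time $u$-approximation into an exponential time $\beta$-approximation. For instance, (4.1) gives $B(1.1,2)=1.6587\ldots$, in agreement with the bound $1.6588^n$ computed there. As $u\to\infty$, $B$ tends to their brute force base $1+(\beta-1)^{\beta-1}/\beta^\beta$.*

### 4.2. The $\ell_1$ loss function.

The losses $f_{\mathcal R}$ are defined by exponentially many pieces. We now show that the difficulty persists for $f(x)=\|Ax-b\|_1$ with $A$ and $b$ given explicitly. Assumption 1 holds with $p=1$ and $L_f=1$ if every column of $A$ has $\ell_1$ norm at most $1$.

We reduce from Label Cover, whose use for linear systems goes back to [2]. An instance consists of a biregular bipartite graph $(V_1,V_2,E)$, label sets $\Sigma_1,\Sigma_2$ for the two sides, and maps $\psi_e:\Sigma_1\to\Sigma_2$. A labeling satisfies $e=(v,w)$ if $\psi_e$ sends the label of $v$ to the label of $w$. For each $\tau>0$, there are finite label sets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than $\tau|E|$ edges [3, 18, 10].

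We may assume that the graph is regular. To arrange this, take $|V_2|$ copies of each vertex of $V_1$ and $|V_1|$ copies of each vertex of $V_2$, and join all copies of adjacent vertices. Choosing one random copy of each vertex shows that the optimal fraction of satisfied edges is unchanged.

**Theorem 4.3.** *Fix rational numbers $\beta>1$ and $u>8\beta$ in (2.1). Let $f(x)=\|Ax-b\|_1$, where the data are rational and the columns of $A$ have $\ell_1$ norm at most $1$. It is NP-hard to distinguish the following cases:*

(i) *zero is not a global minimizer of (1.1);*

(ii) *zero is the only $\nu$-strong local minimizer of (1.1).*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a solution for all such losses satisfying Assumption 3.*

*Proof.* Take $\tau=1/(2048u^2)$ and an $r$-regular instance with $s$ vertices in total. Introduce a variable $x_{v,a}$ for each vertex $v$ and each of its labels $a$. Write

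$$x_v=(x_{v,a})_a,\qquad y_v=\sum_ax_{v,a},\qquad Y=\sum_vy_v.$$

Let $\Psi_e$ be the $0$–$1$ matrix of $\psi_e$, which has a single $1$ in each column. Define

$$H(x)=\sum_v\Big|y_v-\frac Ys\Big|+\frac1r\sum_{e=(v,w)}\|\Psi_ex_v-x_w\|_1,\qquad f(x)=\frac14H(x)+\frac18|Y-us|.$$

This is an $\ell_1$ loss of polynomial size, and its column norms are at most $3/4+1/8$.

Suppose that a labeling satisfies all edges. Set its $s$ variables to $u$ and the others to zero. The resulting point has loss $0$ and penalty $\beta s<us/8=f(0)$. Thus (i) holds.

Suppose instead that no labeling satisfies more than $\tau|E|$ edges, and assume that $x$ is a solution. If $Y>us$, multiplying $x$ by $us/Y$ strictly decreases $f$, which is impossible. Hence $0<\|x\|_0\le Y\le us$, and $f(x)\le f(0)$ gives

$$H(x)\le Y/2. \tag{4.4}$$

Call $v$ *heavy* if $\|x_v\|_0>16u$. At most $s/16$ vertices are heavy, so at most $|E|/8$ edges meet a heavy vertex.

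Call $e=(v,w)$ *consistent* if the supports of $\Psi_ex_v$ and $x_w$ intersect. Label each vertex independently and uniformly from the support of $x_v$, or arbitrarily if this support is empty. Each consistent edge without a heavy endpoint is satisfied with probability at least $(16u)^{-2}$. There are therefore at most $\tau(16u)^2|E|=|E|/8$ such edges.

It follows that at least $3|E|/4$ edges are not consistent. Each of them has $\|\Psi_ex_v-x_w\|_1=y_v+y_w$. Let $\vartheta_v\in[0,1]$ be the fraction of such edges at $v$. Then $\sum_v\vartheta_v\ge3s/4$, and

$$H(x)\ge\sum_v\Big(\Big|y_v-\frac Ys\Big|+\vartheta_vy_v\Big)\ge\frac Ys\sum_v\vartheta_v\ge\frac34Y.$$

This contradicts (4.4), so (ii) holds.

Finally, one linear program checks whether a given point is a solution. A polynomial time algorithm for finding solutions in case (i) would therefore distinguish (i) from (ii). ∎

## 5. Conclusions.

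The guarantee of [4] is convergence to a $\nu$-strong local minimizer. We have determined the worst-case cost of requiring this point to be nonzero, assuming that zero is not globally optimal and that convex subproblems are solved exactly. Under the Euclidean Lipschitz condition, the number of calls is polynomial precisely in the range (1.3). This range can be much smaller than the range $\nu<\bar\nu$ in which the relaxation is exact. Under the $\ell_1$ Lipschitz condition with fixed ratios, the exact exponential rate is (4.1).

These are worst-case results, and they do not exclude good initializations under statistical assumptions such as those in [9]. The sharp constant in the exponent of Theorem 3.4 remains open, as does an analogue of Theorem 4.3 for the Euclidean Lipschitz constant.
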